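# Ideal Tapering of Large Covariance Matrices Without an Ordering

Claude

*Autonomous unpublished manuscript*

Tapering a sample covariance matrix requires an ordering of the variables or a distance between them. We show that the taper can instead be estimated from the data. For Gaussian data in dimension $p$, a single estimator has operator norm risk within a factor of order $\sqrt{\log p}$ of the ideal taper, at every covariance matrix whose largest eigenvalue is comparable to its smallest variance. The ideal taper is chosen, knowing the truth, among all masks of bounded Schur multiplier norm, which include all positive definite tapers in all orderings. The factor $\sqrt{\log p}$ is optimal. The same estimator competes with nonlinear procedures that are told a sparsity pattern, provided they are stable under operator norm misspecification. A semidefinite program satisfies an oracle inequality with a larger stochastic term, which essentially cannot be improved in polynomial time under the planted clique hypothesis. For shuffled stationary series with a Hölder spectral density, both estimators improve polynomially on every generalized thresholding rule. When the smoothness is at most $1/2$, they are consistent and no such rule is.

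KEY WORDS: Covariance; High-dimensional data; Oracle inequality; Schur multiplier; Tapering; Thresholding.

## 1. INTRODUCTION

Principal components, discriminant analysis, and data assimilation all depend on a covariance estimate that is accurate in operator norm. When the dimension $p$ exceeds the sample size $n$, the sample covariance matrix is not such an estimate. Its usual replacements damp most of its entries, and they differ in how they decide which ones.

If the variables have known positions in time or space, one multiplies the entries by weights that decrease with distance. This is banding or tapering (Furrer and Bengtsson 2007; Bickel and Levina 2008a). Cai, Zhang, and Zhou (2010) found the optimal rates. Data-driven methods were developed by Cai and Yuan (2012), by Bien, Bunea, and Xiao (2016), and recently in arXiv:2612.19313, all for a known ordering. Levina and Vershynin (2012) and Chen, Gittens, and Tropp (2012) bounded the stochastic error for arbitrary weights fixed in advance.

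If no positions are given, the standard method is thresholding (Bickel and Levina 2008b; El Karoui 2008; Cai and Liu 2011). Rothman, Levina, and Zhu (2009) unified the common rules as *generalized thresholding* operators $s_\lambda$, defined by

(i) $|s_\lambda(z)|\le|z|$;  (ii) $s_\lambda(z)=0$ for $|z|\le\lambda$;  (iii) $|s_\lambda(z)-z|\le\lambda$.

They showed that all of these rules attain the same rate when the rows of the covariance matrix lie in an $\ell_q$ ball with $q<1$, and Cai and Zhou (2012) proved that rate minimax. This theory involves only the absolute values of the entries, so it leaves open whether a method without positions can do what tapering does with them. Wagaman and Levina (2009) proposed estimating an ordering and then banding, but we know of no general guarantee of this kind.

Here we compete directly with the best taper. Write $\circ$ for the entrywise product and $\|\cdot\|$ for the operator norm. For $\mu\ge1$, call a symmetric $p\times p$ matrix $W$ a *$\mu$-taper* if

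(a) $w_{ii}=1$ for all $i$;

(b) $\|W\circ A\|\le\mu\|A\|$ for all $p\times p$ matrices $A$.

Condition (a) leaves the variances alone, and condition (b) says that tapering cannot greatly enlarge a matrix. Neither refers to an ordering. Denote the set of $\mu$-tapers by $\mathcal T_\mu$. Our main result is that the ideal risk $\inf_{W\in\mathcal T_\mu}E\|W\circ\hat\Sigma-\Sigma\|$ can be attained up to a factor of order $\sqrt{\log p}$. This is an operator norm counterpart of the ideal adaptation theorem of Donoho and Johnstone (1994).

Two facts make this possible. First, tapers commute, so they can be compared in pairs, as Goldenshluger and Lepski (2011) compare kernel smoothers. Second, once tapers are raised entrywise to the fourth power, their stochastic error can be bounded uniformly over the whole class at the price of $\sqrt{\log p}$. The second fact is our main technical contribution.

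Section 2 gives examples of tapers. Section 3 defines the estimators and states the oracle inequalities, and Section 4 shows in what sense they are sharp. Section 5 treats variables with unknown lattice positions and compares the results with generalized thresholding. All proofs are in the Appendix.

## 2. EXAMPLES OF TAPERS

The least $\mu$ for which (b) holds is the Schur multiplier norm $\|W\|_m$. It bounds every $|w_{ij}|$ and satisfies $\|V\circ W\|_m\le\|V\|_m\|W\|_m$. We measure the size of a taper in two ways:
$$\rho(W)=\max_i\Big(\sum_jw_{ij}^2\Big)^{1/2},\qquad \omega(W)=\big\|\,[\,|w_{ij}|\,]\,\big\|\le\max_i\sum_j|w_{ij}|.$$
For a band or block of width $k$, these are of order $\sqrt k$ and $k$.

The 1-tapers are exactly the correlation matrices, by Lemma 1(a) in the Appendix. They include the identity $I$, the all-ones matrix $J$, the indicator of any partition into blocks, and every positive definite taper for every placement of the variables in any space.

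Flat-top tapers need $\mu>1$. Place the variables at distinct points $z_1,\dots,z_p\in\mathbb Z^d$. For an integer $h\ge1$, let $F$ and $F'$ be the centered lattice cubes of half-widths $dh$ and $(d+1)h$, and set
$$w_{ij}=|(z_i+F)\cap(z_j+F')|\,/\,|F|. \tag{1}$$
For $d=1$, this is a trapezoid like that of Cai, Zhang, and Zhou (2010). The numerator is an inner product of indicators, so Lemma 1(a) gives $\|W\|_m\le(|F'|/|F|)^{1/2}\le\sqrt e$. Thus (1) is a 2-taper for every $d$ and $h$. Its entries lie in $[0,1]$ and its row sums are at most $|F'|$, so $\rho(W)^2$ and $\omega(W)$ are at most $C_dh^d$. It equals 1 on
$$G_h=\{(i,j):|z_i-z_j|_\infty\le h\}.$$

More generally, a *pattern* is a symmetric set $G$ of index pairs containing the diagonal. Let $\operatorname{dist}_G(A)$ be the operator norm distance from $A$ to the matrices supported on $G$. If $W\in\mathcal T_\mu$ equals 1 on $G$, then entrywise multiplication by $J-W$ annihilates those matrices, and so
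$$\|W\circ\Sigma-\Sigma\|\le(1+\mu)\operatorname{dist}_G(\Sigma). \tag{2}$$

## 3. ORACLE INEQUALITIES AND SPARSITY OF ESTIMATED TAPERS

Let $X_1,\dots,X_n$ be iid with mean 0 and covariance $\Sigma$, where $n\ge2$ and $p\ge3$, and let $\hat\Sigma=n^{-1}\sum_tX_tX_t^T$. Write $b(W)=\|W\circ\Sigma-\Sigma\|$ for the bias of a taper and $|A|_\infty$ for the largest absolute entry of $A$. Fix $\mu$; the value 2 covers all the examples above. Constants $c$ and $C$ may change from line to line.

For $k\ge1$, define
$$\mathcal W_k=\{V\circ V\circ V\circ V: V\in\mathcal T_\mu,\ \rho(V)^2\le k\},\qquad \Psi_k(A)=\max_{W\in\mathcal W_k}\|W\circ A\|.$$
Split the sample into parts of sizes $n'=\lfloor n/2\rfloor$ and $n-n'$, with sample covariances $\hat\Sigma'$ and $\hat\Sigma''$. If $\log p>n'$, put $\Sigma^*=0$. Otherwise, define $\Sigma^*$ in two steps.

1. For each $k=1,2,4,\dots$ not exceeding $\min(2\mu^2p,\,n'/\log p)$, let $\hat W_k$ minimize $\Psi_k(\hat\Sigma'-W\circ\hat\Sigma')$ over $W\in\mathcal W_k$. The candidates are the matrices $\hat W_k\circ\hat\Sigma'$ and the zero matrix.
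2. For each pair of candidates, take a unit eigenvector $v$ of their difference for an eigenvalue of largest modulus. Let $\Sigma^*$ be a candidate $A$ minimizing $\max_v|v^T(A-\hat\Sigma'')v|$.

**Theorem 1 (Ideal tapering).** For Gaussian data and every $\Sigma$,
$$E\|\Sigma^*-\Sigma\|\le C_\mu\inf_{W\in\mathcal T_\mu}\Big\{b(W)+\|\Sigma\|\,\rho(W)\sqrt{\frac{\log p}{n}}\Big\}. \tag{3}$$
Consequently, if the variances are positive,
$$E\|\Sigma^*-\Sigma\|\le C_\mu\frac{\|\Sigma\|}{\min_i\sigma_{ii}}\sqrt{\log p}\ \inf_{W\in\mathcal T_\mu}E\|W\circ\hat\Sigma-\Sigma\|. \tag{4}$$

No sparsity or decay is assumed, and $\Sigma^*$ has no tuning parameter besides $\mu$. The proof also permits up to $p$ further symmetric candidates $A$ computed from $\hat\Sigma'$, and bounds the risk by $3E\|A-\Sigma\|+C_\mu\|\Sigma\|\sqrt{\log p/n}$ for each of them. Thresholding estimators can therefore be included, and their guarantees retained.

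The minimization in step 1 is not practical, so we next give a convex version. For $\lambda>0$, let $(\hat W,\hat Y)$ solve
$$\min_{W\in\mathcal T_\mu,\ Y}\ \mu\|Y\|+(1+\mu)\lambda\,\omega(W)\quad\text{subject to}\quad|\hat\Sigma-W\circ\hat\Sigma-Y|_\infty\le(1+\mu)\lambda, \tag{5}$$
and put $\tilde\Sigma=\hat W\circ\hat\Sigma$. The constraint relaxes condition (iii): what is removed from $\hat\Sigma$ must be small entrywise only after subtracting a matrix that is small in operator norm.

Problem (5) is a semidefinite program of polynomial size. Indeed, Lemma 1(a) expresses (b) through a Gram matrix, and $\omega(W)\le t$ holds exactly when some symmetric $U$ satisfies $u_{ij}\ge|w_{ij}|$ and $U\preceq tI$. Choosing the minimizer $\hat W$ of least Frobenius norm makes $\tilde\Sigma$ permutation equivariant.

**Theorem 2 (Polynomial time and sparsity).** On the event $|\hat\Sigma-\Sigma|_\infty\le\lambda$,
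$$\|\tilde\Sigma-\Sigma\|\le\inf_{W\in\mathcal T_\mu}\big\{(1+2\mu)\,b(W)+(3+2\mu)\,\lambda\,\omega(W)\big\}. \tag{6}$$
On the same event, for any generalized thresholding operator, $\hat W\circ s_\lambda(\hat\Sigma)$ satisfies (6) with both constants increased by 1, and it vanishes wherever $\Sigma$ does. If $\mu=1$, then $\tilde\Sigma$ is always positive semidefinite.

Normality is not needed here. Suppose $E\exp(X_{1j}^2/M)\le2$ for all $j$ and $\log p\le n$. By Bernstein's inequality, the event has probability at least $1-1/p$ for $\lambda=CM\sqrt{\log p/n}$. This is the tail condition of Rothman, Levina, and Zhu (2009). Unlike them, we do not claim sign consistency, because a taper may remove large entries.

One might expect that knowing a pattern allows nonlinear estimators that are much better than any taper. The next result rules this out for estimators that tolerate misspecification.

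**Theorem 3 (The value of knowing the pattern).** Let $G$ be any pattern, $a\ge1$, and $0\le r\le1/8$. Suppose some estimator $T$, which may depend on $G$, satisfies
$$E\|T-\Sigma\|\le a\operatorname{dist}_G(\Sigma)+r\quad\text{whenever }\|\Sigma-I\|\le1/2, \tag{7}$$
for Gaussian samples of size $n$. Take $\mu=(1+32a)^2$. Then, for Gaussian data and every $\Sigma$,
$$E\|\Sigma^*-\Sigma\|\le C_a\big\{\operatorname{dist}_G(\Sigma)+\|\Sigma\|\,(r+n^{-1/2})\sqrt{\log p}\big\}.$$
Moreover, $\tilde\Sigma$, computed from a sample of any size, has loss at most $C_a\{\operatorname{dist}_G(\Sigma)+(1+nr^2)\lambda\}$ on the event of Theorem 2.

Neither estimator uses $G$. At fixed accuracy, if $n$ observations suffice with knowledge of the pattern, then order $n^2\log p$ suffice in polynomial time without it. The proof extracts a taper from (7) by duality. This step is modeled on Sako's (2014) theorem that operator norm localization in a metric space implies Yu's property A.

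## 4. LOWER BOUNDS

We now examine the logarithm in (4), condition (b), and the appearance of $\omega$ instead of $\rho$ in (6). Let $\mathcal S(k,\theta)$ consist of the matrices $I+\theta'vv^T$, where $0\le\theta'\le\theta$ and $v$ is a unit vector with at most $k$ nonzero coordinates. Each such matrix has a block 1-taper with no bias, $\rho\le\sqrt k$, and $\omega\le k$.

The *planted clique hypothesis* concerns the random graph $G(N,1/2)$. It says that, for each $\eta>0$, no randomized polynomial-time test detects a planted clique of size $\lfloor N^{1/2-\eta}\rfloor$ with vanishing error probabilities. As is common in reductions to Gaussian problems, we allow real arithmetic and sampling from explicit densities.

**Theorem 4 (Sharpness).** Let the data be Gaussian.

(a) Fix $\beta<1$. Let $p$ be large, $k\le p^\beta$, and $k\log p\le n$, and put $\theta=c\sqrt{k\log p/n}$ for a small $c=c(\beta)$. Every estimator has risk at least $\theta/5$ somewhere in $\mathcal S(k,\theta)$, whereas the ideal risk over $\mathcal T_1$ is at most $C\sqrt{(k+\log p)/n}$ throughout.

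(b) For infinitely many $D$, there are arbitrarily large $p$ and families of matrices with $\|\Sigma-I\|\le1/2$ having the following properties. Each member has a $\sqrt{D+1}$-taper with entries in $\{0,1\}$, at most $D+1$ ones per row, and bias at most $D^{-1/2}$. If $n\le cp$, every estimator has loss above $1/20$ with probability at least $1/2$ at some member.

(c) Fix $0<\beta<1/2$, $\varepsilon>0$, and $\gamma\ge1$, and let $p=\lceil n^\gamma\rceil$. Under the planted clique hypothesis, no polynomial-time estimator has loss at most $n^{\beta-1/2-\varepsilon}$ with probability tending to 1 uniformly over $\mathcal S(n^\beta,\,n^{\beta-1/2}/\log n)$.

Part (a), with $k\ge\log p$, shows that the factor $\sqrt{\log p}$ in (4) is optimal. Part (b), with $\log p\ll n\ll p$, shows that the coefficient of the bias must grow at least linearly in $\mu$, as it does in (6). In particular, (3) and (6) cannot be extended to all keep-or-kill masks. Part (c) shows that $\omega(W)$ in (6) cannot be replaced by a smaller power of itself.

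Parts (a) and (c) are known in substance and are included for completeness; see Cai, Ma, and Wu (2015), Berthet and Rigollet (2013), and Brennan, Bresler, and Huleihel (2018). The construction in (b) is suggested by the "ghost" operators of coarse geometry (Roe and Willett 2014).

## 5. EXAMPLE: VARIABLES WITH UNKNOWN POSITIONS

Fix $\alpha>0$ and $L\ge2$. Let $\mathcal B(\alpha,d,L)$ be the class of covariance matrices with $\|\Sigma\|\le L$ for which some placement of the variables at distinct points of $\mathbb Z^d$ gives
$$\operatorname{dist}_{G_h}(\Sigma)\le Lh^{-\alpha}\quad\text{for all integers }h\ge1.$$
For suitable $L$, this class contains all permutations of the bandable matrices of Bickel and Levina (2008a). By Jackson's theorem, it also contains the covariance of any stationary field with a Hölder-$\alpha$ spectral density, observed at unknown sites.

**Theorem 5 (Rates).** Let $\mu=2$, $p\ge n\to\infty$, and $\log p/n\to0$, and let the data be Gaussian.

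(a) The minimax risk over $\mathcal B(\alpha,d,L)$ is of order $(\log p/n)^{\alpha/(2\alpha+d)}$, and $\Sigma^*$ attains it for all $\alpha$, $d$, and $L$.

(b) With $\lambda=CL\sqrt{\log p/n}$, uniformly over this class,
$$\|\tilde\Sigma-\Sigma\|=O_P\big((\log p/n)^{\alpha/(2\alpha+2d)}\big).$$
Under the planted clique hypothesis, no polynomial-time estimator has a larger exponent when $p=\lceil n^\gamma\rceil$.

(c) Suppose $p\ge n^{1+\eta}$ for a fixed $\eta>0$. There is a stationary Gaussian sequence, with covariance matrices in $\mathcal B(\alpha,1,L)$, for which the following holds with probability tending to 1. For every $\lambda\ge0$ and every $s_\lambda$ satisfying (ii) and (iii),
$$\|s_\lambda(\hat\Sigma)-\Sigma\|\ge c\,(\log p/n)^{(2\alpha-1)_+/(4\alpha+2)}.$$

In (c), the threshold and the rule may depend on the data and on $\Sigma$, and the diagonal may be estimated in any way. For $d=\alpha=1$, the exponents in (a), (b), and (c) are $1/3$, $1/4$, and $1/6$. For $\alpha\le1/2$, generalized thresholding is inconsistent.

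The advantage of $\tilde\Sigma$ comes from cancellation. If the absolute tail sums of the rows decay like $h^{-\alpha}$, thresholding already attains the rate in (b). In the example for (c), a few large positive covariances balance many small negative ones. Thresholding destroys this balance, and tapering preserves it. Körner (1996) found a related failure of hard thresholding for Fourier series.

## APPENDIX: PROOFS

We first collect the standard results that we use. For (a), see Pisier (2012); for (b), Vershynin (2018). Part (c) is a direct calculation followed by Fano's inequality. Part (d) is van der Corput's second derivative estimate (Zygmund 1959, chap. V).

**Lemma 1.**

(a) $\|W\|_m\le\mu$ if and only if $w_{ij}=\langle a_i,b_j\rangle$ for vectors of length at most $\sqrt\mu$. In that case, by Grothendieck's inequality, $W/(2\mu)$ is a convex combination of matrices $uw^T$ with $u,w\in\{\pm1\}^p$.

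(b) The expected supremum of a centered Gaussian process is monotone in the variances of its increments (Sudakov–Fernique). If all variances are at most $\sigma^2$, the supremum exceeds its mean by $\sigma t$ with probability at most $e^{-t^2/2}$. An $n\times s$ standard Gaussian matrix has norm above $\sqrt n+\sqrt s+t$ with probability at most $e^{-t^2/2}$.

(c) If $\Sigma,\Sigma'\succeq I/2$, the Kullback–Leibler divergence between the corresponding Gaussian samples is at most $2n\|\Sigma-\Sigma'\|_F^2$. If $Q\ge16$ parameters are more than $2\epsilon$ apart and have pairwise divergences at most $(\log Q)/4$, every estimator errs by more than $\epsilon$ with probability at least $1/2$ at one of them.

(d) For each integer $l\ne0$ and every interval $E\subset[m,4m]$, $m\ge1$,
$$\sup_x\Big|\sum_{j\in E}e^{i(lj\log j+jx)}\Big|\le C_l\sqrt m.$$

Throughout, $N=\hat\Sigma-\Sigma$, and $|x|$ is the Euclidean norm of a vector.

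**Lemma 2.** For Gaussian data and $1\le k\le n/\log p$,
$$E\Psi_k(N)\le C\mu^3\|\Sigma\|\sqrt{k\log p/n}.$$

*Proof.* Assume $\|\Sigma\|=1$, and let $\mathcal V=\{V\in\mathcal T_\mu:\rho(V)^2\le k\}$.

*Step 1: decoupling.* This step follows Levina and Vershynin (2012). Let $X$ be the $n\times p$ data matrix and $X'$ an independent copy. Then $Y=(X+X')/\sqrt2$ and $Z=(X-X')/\sqrt2$ are independent copies of $X$, and $X^TX-X'^TX'=Y^TZ+Z^TY$. Because $\Psi_k$ is a seminorm invariant under transposition, Jensen's inequality gives
$$E\Psi_k(N)\le\frac2nE\Psi_k(\Gamma),\qquad\Gamma=Y^TZ.$$
Adding independent $N(0,I-\Sigma)$ vectors to the rows of $Y$ and $Z$ can only increase the right side. We may therefore take $Y$ and $Z$ to be standard Gaussian.

Let $Z_S$ consist of the columns of $Z$ indexed by $S$, and put $\zeta=\max_S\|Z_S\|/\sqrt{n+|S|\log p}$. Lemma 1(b) and a union bound give $E\zeta\le C$.

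*Step 2: levels.* For $\delta=\mu/2,\mu/4,\dots$, let
$$f_\delta(v)=\min(|v|,2\delta)^4-\min(|v|,\delta)^4.$$
These functions sum to $v^4$ on $[-\mu,\mu]$. Each vanishes on $[-\delta,\delta]$, is bounded by $16\delta^4$, and has Lipschitz constant $32\delta^3$. The values of $\delta$ sum to $\mu$, so it suffices to prove
$$E\sup_{V\in\mathcal V}\|f_\delta(V)\circ\Gamma\|\le C\mu^2\delta\sqrt{nk\log p}, \tag{A.1}$$
where $f_\delta$ acts entrywise. Fix $\delta$, and put $K=16k/\delta^2$ and $q=\lceil C\mu^2\delta^{-2}\log p\rceil\ge\log p$.

*Step 3: coding the supports.* We use Maurey's sampling argument. By Lemma 1(a) and Hoeffding's inequality, each $V\in\mathcal V$ is within $\delta/4$ entrywise of a matrix
$$V'=\frac{2\mu}{q}\sum_{l=1}^qu^l(w^l)^T,\qquad u^l,w^l\in\{\pm1\}^p.$$
Fix one such $V'$ for each $V$, and let $M(V)=\{(i,j):|v'_{ij}|>\delta/2\}$. This set contains the support of $f_\delta(V)$. On it $|v_{ij}|>\delta/4$, so it has at most $K$ elements in each row and column.

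Let $\mathcal H_s$ be the collection of sets $M(V)\cap(S\times S')$ with $V\in\mathcal V$ and $|S|,|S'|\le s$. Such a set is determined by $S$, $S'$, and $q$ signs for each of their elements. Hence
$$|\mathcal H_s|\le(p+1)^{2s}\,2^{2qs}\le e^{Cqs}.$$

*Step 4: a bound on each support.* For $H\in\mathcal H_s$, let $d_H(j)$ be the number of elements of $H$ in column $j$. Define
$$\xi(H)=\sup\Big\{\sum_{(i,j)\in H}x_iy_jf_\delta(v_{ij})\Gamma_{ij}:\ V\in\mathcal T_\mu,\ |x|_\infty\le1,\ \sum_jd_H(j)y_j^2\le1\Big\}.$$
At most $s$ coordinates of each of $x$ and $y$ matter. We may restrict $x$ to sign vectors and, losing a factor of 2, restrict $y$ to a $1/2$-net of its ellipsoid. This leaves at most $10^s$ pairs. For each pair, the coefficients $c_{ij}=x_iy_j$ satisfy $\sum_Hc_{ij}^2\le1$.

Condition on $Z$. The rows of $\Gamma$ are then independent, and each row of $H$ has at most $K$ elements. Thus $(\Gamma_{ij})_{(i,j)\in H}$ is centered Gaussian with covariance at most $\tau^2I$, where
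$$\tau=\zeta\sqrt{n+K\log p}\le5\zeta\mu\sqrt n/\delta.$$
Let $g_{ij}$ be iid standard normal. Adding independent noise to reach covariance $\tau^2I$, and then applying Lemma 1(b) and Lemma 1(a), we obtain
$$\begin{aligned}E\Big[\sup_V\sum_Hc_{ij}f_\delta(v_{ij})\Gamma_{ij}\,\Big|\,Z\Big]&\le32\delta^3\tau\,E\sup_V\sum_Hc_{ij}v_{ij}g_{ij}\\&\le64\mu\delta^3\tau\,E\max_{u,w}\sum_Hc_{ij}u_iw_jg_{ij}\le C\mu\delta^3\tau\sqrt s.\end{aligned}$$
The last maximum is over at most $4^s$ normal variables of variance at most 1.

By concentration, the supremum on the left exceeds this bound by $16t\delta^4\tau\sqrt{qs}$ with conditional probability at most $e^{-t^2qs/2}$. For each $s$, there are at most $e^{Cqs}$ triples $(H,x,y)$. Put
$$\Xi(\Gamma)=\max_{s\ge1}\max_{H\in\mathcal H_s}\xi(H)/\sqrt s.$$
Taking a union bound over the triples and over $s$, and integrating in $t$, gives
$$E\,\Xi(\Gamma)\le C(\mu\delta^3+\delta^4\sqrt q)\,E\tau\le C\mu^2\delta^2\sqrt{n\log p}. \tag{A.2}$$

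*Step 5: arbitrary test vectors.* Fix $V\in\mathcal V$ and unit vectors $x,y$. For $a\ge0$, let $S_a$ index the coordinates of $x$ whose absolute values have ranks $2^a,\dots,2^{a+1}-1$ in decreasing order. Define $S'_a$ from $y$ in the same way. Put $t_a=\max_{i\in S_a}|x_i|$. Comparing each block with the preceding one gives $\sum_a2^at_a^2\le3$.

The sets $H_a=M(V)\cap(S_a\times\bigcup_{b\le a}S'_b)$ belong to $\mathcal H_{2^{a+1}}$ and are disjoint, so $\sum_ad_{H_a}(j)\le K$. By the Cauchy–Schwarz inequality, their total contribution to $x^T(f_\delta(V)\circ\Gamma)y$ is at most
$$\Xi(\Gamma)\sum_a2^{(a+1)/2}t_a\Big(\sum_jd_{H_a}(j)y_j^2\Big)^{1/2}\le\Xi(\Gamma)\sqrt{6K}.$$
Because $V$ is symmetric, exchanging $x$ and $y$ bounds the contribution of the blocks $S_a\times S_b'$ with $a<b$ by $\Xi(\Gamma^T)\sqrt{6K}$. Finally, $\Gamma^T$ has the same law as $\Gamma$, so (A.2) implies (A.1). ∎

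Both oracle inequalities use the identity
$$V\circ A-W\circ A=V\circ(A-W\circ A)-W\circ(A-V\circ A). \tag{A.3}$$

**Proof of Theorem 1.** Since $\rho(W)\ge1$, (3) is trivial when $\log p>n'$. Assume otherwise. Fix $W\in\mathcal T_\mu$, and let $k$ be the power of 2 with $\rho(W)^2\le k<2\rho(W)^2$. We first find a candidate that satisfies the required bound.

If $k\log p>n'$, the zero matrix does. Otherwise, let $U\in\mathcal W_k$ be the fourth entrywise power of $W$. The factorization $1-w^4=(1+w+w^2+w^3)(1-w)$ gives $b(U)\le4\mu^3b(W)$. Put $N'=\hat\Sigma'-\Sigma$. All members of $\mathcal W_k$ have multiplier norm at most $\mu^4$, so
$$\Psi_k(\hat\Sigma'-U\circ\hat\Sigma')\le\mu^4b(U)+(1+\mu^4)\Psi_k(N').$$
By (A.3) and the definition of $\hat W_k$, the norm $\|\hat W_k\circ\hat\Sigma'-U\circ\hat\Sigma'\|$ is at most twice this quantity. Therefore
$$\|\hat W_k\circ\hat\Sigma'-\Sigma\|\le(1+2\mu^4)\,b(U)+(3+2\mu^4)\,\Psi_k(N'),$$
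and Lemma 2 gives the required bound for this candidate.

The selection step is analyzed as in Yatracos (1985). Let $R(A)=\max_v|v^T(A-\hat\Sigma'')v|$. For any candidate $A$, the choice of the vectors $v$ gives
$$\|\Sigma^*-A\|\le R(\Sigma^*)+R(A)\le2R(A)\le2\|A-\Sigma\|+2R(\Sigma).$$
There are at most $C_\mu p^2$ vectors $v$, and they are independent of $\hat\Sigma''$. Chi-squared tail bounds give $ER(\Sigma)\le C_\mu\|\Sigma\|\sqrt{\log p/n}$. This proves (3).

For (4), Jensen's inequality shows that the risk of $W\circ\hat\Sigma$ is at least $b(W)$. By the triangle inequality, it is then also at least $E\|W\circ N\|/2$. Each $N_{ij}$ is a centered Gaussian polynomial of degree 2 with variance at least $\sigma_{ii}\sigma_{jj}/n$. The $L_1$ and $L_2$ norms of such polynomials are comparable, so
$$E\|W\circ N\|\ge\max_i\Big(\sum_jw_{ij}^2(E|N_{ij}|)^2\Big)^{1/2}\ge c\,\rho(W)\min_i\sigma_{ii}/\sqrt n.$$
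Substituting both bounds in (3) gives (4). ∎

**Proof of Theorem 2.** Put $t=(1+\mu)\lambda$. For $W\in\mathcal T_\mu$, let $Y_W$ be a matrix of least norm that is feasible with $W$ in (5), and let $\Phi(W)=\mu\|Y_W\|+t\omega(W)$.

For all matrices $V$ and $A$, we have $\|V\circ A\|\le\omega(V)|A|_\infty$. Hence, for $V,W\in\mathcal T_\mu$,
$$\|V\circ(\hat\Sigma-W\circ\hat\Sigma)\|\le\mu\|Y_W\|+t\omega(V).$$
Applying this to both terms of (A.3) gives
$$\|\hat W\circ\hat\Sigma-W\circ\hat\Sigma\|\le\Phi(W)+\Phi(\hat W)\le2\Phi(W).$$
On the stated event, $|(J-W)\circ N|_\infty\le t$, so $Y=\Sigma-W\circ\Sigma$ is feasible with $W$. Thus $\Phi(W)\le\mu b(W)+t\omega(W)$. Adding $\|W\circ\hat\Sigma-\Sigma\|\le b(W)+\lambda\omega(W)$ proves (6).

By (iii), replacing $\hat\Sigma$ with $s_\lambda(\hat\Sigma)$ changes the estimator by at most
$$\lambda\omega(\hat W)\le\Phi(W)/(1+\mu)\le b(W)+\lambda\omega(W).$$
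If $\sigma_{ij}=0$, then $|\hat\sigma_{ij}|\le\lambda$, and (ii) sets the entry to zero. The last assertion is the Schur product theorem. ∎

**Proof of Theorem 3.** Put $a'=16a$ and $r'=1+64r\sqrt n$.

*Step 1: a deterministic inequality.* We claim that every real $p\times p$ matrix $\Delta$ satisfies
$$\|\Delta\|\le a'\operatorname{dist}_G(\Delta)+r'\rho(\Delta). \tag{A.4}$$
First suppose that $\Delta\neq0$ is supported on $S\times S^c$, with $\|\Delta\|\le1/2$ and $\rho(\Delta)\le1/(8\sqrt n)$. Write $D_u$ for the diagonal matrix with diagonal $u$. For $u\in\{\pm1\}^p$, let
$$\Sigma_u=I+D_u\Delta+\Delta^TD_u.$$
Then $\|\Sigma_u-I\|=\|\Delta\|$. A best approximant of $\Delta$ on $G$ can be restricted to $S\times S^c$, so $\operatorname{dist}_G(\Sigma_u)\le\operatorname{dist}_G(\Delta)$. By Lemma 1(c), changing one sign gives divergence at most $16n\rho(\Delta)^2\le1/4$, and hence total variation distance at most $1/2$.

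Take unit vectors $x$ and $y$, supported on $S$ and $S^c$, with $\Delta y=\|\Delta\|x$. Then
$$\|T-\Sigma_u\|\ge\sum_{i\in S}|x_i|\,\big|(Ty)_i-u_i\|\Delta\|x_i\big|.$$
Average over $u$ and apply the two-point bound to each sign, as in Assouad's lemma. The average risk is at least $\|\Delta\|/2$, so (7) gives $\|\Delta\|\le2a\operatorname{dist}_G(\Delta)+2r$.

Any nonzero $\Delta$ supported on $S\times S^c$ can be scaled so that both size constraints hold, one of them with equality. Then either $r\le\|\Delta\|/4$ or $r=8r\sqrt n\,\rho(\Delta)$. In both cases we obtain the scale-invariant inequality
$$\|\Delta\|\le4a\operatorname{dist}_G(\Delta)+16r\sqrt n\,\rho(\Delta).$$
For general $\Delta$, the off-diagonal part is four times the average over all $S$ of the restrictions to $S\times S^c$. Restriction increases neither $\operatorname{dist}_G$ nor $\rho$, and the diagonal part has norm at most $\rho(\Delta)$. This proves (A.4).

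*Step 2: duality.* Let $\mathcal D=\{D_xAD_y:|x|\le1,\ |y|\le1,\ \|A\|\le1\}$. This set is compact and symmetric. It is also convex: a combination of two members with weights $\theta$ and $1-\theta$ has the same form, with vectors $(\theta x_i^2+(1-\theta)x_i'^2)^{1/2}$ and $(\theta y_j^2+(1-\theta)y_j'^2)^{1/2}$. Since $x^T(R\circ A)y=\langle R,D_xAD_y\rangle$, it is the unit ball of the norm dual to $\|\cdot\|_m$.

Let $\mathcal K$ be the compact convex set of sums $R+V$ in which $R$ vanishes on $G$, $\|R\|_m\le2a'$, and every column of $V$ has length at most $2r'$. We show that $J\in\mathcal K$.

The support function of $\mathcal K$ at a matrix $M$ is $2(a't+r's)$. Here $s=\sum_js_j$ is the sum of the column lengths of $M$, and $t$ is the dual norm distance from $M$ to the matrices supported on $G$. Write $M=B+tD_xAD_y$, with $B$ supported on $G$ and $x,y,A$ as in $\mathcal D$. For $\epsilon>0$, define positive vectors $\bar x$ and $\bar y$ by
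$$\bar x_i^2=a'tx_i^2+r'\sum_{j:s_j>0}\frac{m_{ij}^2}{s_j}+\epsilon,\qquad\bar y_j^2=a'ty_j^2+r's_j+\epsilon.$$
Both have squared length at most $a't+r's+p\epsilon$. Let $\Delta=D_{\bar x}^{-1}MD_{\bar y}^{-1}$. The first terms in these definitions ensure $\operatorname{dist}_G(\Delta)\le1/a'$, and the second terms ensure $\rho(\Delta)\le1/r'$. By (A.4), $\|\Delta\|\le2$, so
$$\langle M,J\rangle=\bar x^T\Delta\bar y\le2(a't+r's+p\epsilon).$$
Letting $\epsilon\to0$ and using the separation theorem gives $J\in\mathcal K$.

*Step 3: the taper.* Write $J=R+V$ accordingly, and put $W=V\circ V^T$. Then $W$ is symmetric, equals 1 on $G$, and has $\|W\|_m\le(1+2a')^2=\mu$. Since $|w_{ij}|\le\sqrt\mu\,|v_{ji}|$, we have $\rho(W)\le2\sqrt\mu\,r'$. For unit vectors $x$ and $y$,
$$\sum_{i,j}|x_iv_{ji}|\,|v_{ij}y_j|\le\Big(\sum_{i,j}x_i^2v_{ji}^2\Big)^{1/2}\Big(\sum_{i,j}v_{ij}^2y_j^2\Big)^{1/2}\le4r'^2,$$
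so $\omega(W)\le4r'^2$. Now apply (2), (3), and (6). ∎

**Proof of Theorem 4.** (a) By the Varshamov–Gilbert argument, there are at least $\exp(c'k\log p)$ sets $S$ of size $k$ with pairwise intersections of size at most $k/2$. The matrices $I+\theta1_S1_S^T/k$ are at least $\sqrt3\,\theta/2$ apart and have divergences at most $4n\theta^2$. Lemma 1(c) gives the lower bound. The taper that keeps the support block and the diagonal has no bias, and the usual bounds for these two parts give the stated ideal risk.

(b) Let $A$ be the adjacency matrix of a nonbipartite $D$-regular Ramanujan graph on $p$ vertices (Lubotzky, Phillips, and Sarnak 1988), so that $\|A/D-J/p\|\le2/\sqrt D$. For $u\in\{\pm1\}^p$, put
$$V_u=\frac{J+uu^T}2,\qquad\Sigma_u=I+\frac14\Big(\frac AD-\frac{J-V_u}{p}\Big),\qquad W_u=I+A\circ V_u.$$
Then $\|\Sigma_u-I\|\le1/2$, and Lemma 1(a) gives $\|W_u\|_m\le\rho(W_u)\le\sqrt{D+1}$. Moreover,
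$$\Sigma_u-W_u\circ\Sigma_u=\tfrac14(J-V_u)\circ(A/D-J/p).$$
Since $\|J-V_u\|_m\le1$, the bias is at most $D^{-1/2}$.

Choose $e^{c'p}$ sign vectors with $|u^Tu'|\le p/2$ for all distinct pairs. Each difference $\Sigma_u-\Sigma_{u'}=(uu^T-u'u'^T)/(8p)$ has operator norm above $1/10$ and Frobenius norm below 1. Lemma 1(c) applies when $n\le cp$.

(c) We combine the Gaussianization of Ma and Wu (2015) with the random rotation of Brennan, Bresler, and Huleihel (2018). Fix $0<\eta<\min(\varepsilon,1/2-\beta)$. Consider a graph on $2n$ vertices and clique size $K=\lfloor(2n)^{1/2-\eta}\rfloor$. Put $m=\lfloor n^{1+\beta}/K\rfloor$, which is at most $n$ for large $n$, and take the adjacency submatrix between the first $m$ and the last $n$ vertices.

Given the clique, this submatrix has ones on a set $S\times S'$ and independent fair bits elsewhere. Under the null hypothesis, the sets are empty. Under the alternative, $n^\beta/4\le|S|\le n^\beta$ and $K/4\le|S'|\le K$ with probability tending to 1.

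Put $R=\sqrt{8\log n}$ and $\kappa=1/(4R)$. Let $\phi_0$ and $\phi_1$ be the densities of $N(0,1)$ and $N(\kappa,1)$ conditioned on $[-R,R]$. For large $n$, $\phi_1\le2\phi_0$. Replace each one by a draw from $\phi_1$ and each zero by a draw from $2\phi_0-\phi_1$. The result is within total variation $o(1)$ of $\kappa1_S1_{S'}^T+Z$, with $Z$ standard Gaussian.

Multiply on the right by a uniformly random orthogonal matrix. Then multiply by $t=\min\{1,\chi_n/(2\sqrt n)\}$, where $\chi_n$ is an independent chi variable, and add $\sqrt{1-t^2}$ times a new standard Gaussian matrix. Up to total variation $o(1)$, the result is
$$\frac{\kappa\sqrt{|S'|}}{2\sqrt n}\,1_S\,g^T+Z,$$
where $g$ and $Z$ are independent and standard Gaussian. After $p-m$ rows of noise are appended, the columns are iid Gaussian. Their covariance is $I$ under the null hypothesis. Under the alternative, it has an $|S|$-sparse spike of size
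$$\kappa^2|S||S'|/(4n)\asymp n^{\beta-1/2-\eta}/\log n.$$
Both matrices lie in the stated class, and they are more than $2n^{\beta-1/2-\varepsilon}$ apart for large $n$. An estimator with the stated accuracy would therefore detect the clique. ∎

**Proof of Theorem 5.** (a) and (b). Inserting the taper (1) into (3) and (6), and using (2), gives bounds of order
$$h^{-\alpha}+\sqrt{h^d\log p/n}\qquad\text{and}\qquad h^{-\alpha}+h^d\sqrt{\log p/n}.$$
Optimizing over $h$ gives the upper bounds.

Placing the support of the spike in a cube of side $h$ shows that $\mathcal S(h^d,h^{-\alpha})\subset\mathcal B(\alpha,d,L)$. The lower bounds follow from Theorem 4(a) with $k=h^d$ and $h=\lfloor(n/\log p)^{1/(2\alpha+d)}\rfloor$, and from Theorem 4(c) with $\beta=d/(2\alpha+2d)$.

(c) Put $B=1+2\cdot6^{\alpha+1/2}$ and fix an integer $D\ge6B$. Let $K(x)=\sum_{|l|<D}(1-|l|/D)e^{ilx}$ be the Fejér kernel. It satisfies $0\le K\le D$, has mean 1, and has mean square at least $2D/3$. Define a variant of the Hardy–Littlewood series by
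$$r_0=1,\qquad r_j=t_j\{K(j\log j)-1\},\qquad t_j=c_0j^{-\alpha-1/2}\quad(j\ge1).$$
Lemma 1(d) and summation by parts on dyadic blocks give
$$\sup_x\Big|\sum_{j\ge h}r_je^{ijx}\Big|\le Cc_0h^{-\alpha}.$$
For small $c_0$, the matrices $\Sigma=[r_{|i-j|}]$ therefore satisfy $\|\Sigma-I\|\le1/2$ and lie in $\mathcal B(\alpha,1,L)$.

We also have $(K-B)_+\ge K(K-B)/D$. The right side is a trigonometric polynomial with mean at least $1/2$. Lemma 1(d) therefore gives, for large even $m$,
$$\sum_{3m/2<j\le5m/2}\{K(j\log j)-B\}_+\ge m/3. \tag{A.5}$$

Write $A=s_\lambda(\hat\Sigma)$. Let $\lambda_0=c_1\sqrt{\log p/n}$ with $9c_1^2=\eta/(1+\eta)$, and let $\lambda_1$ be a small constant. We treat three ranges of $\lambda$, using events that depend on neither $\lambda$ nor the rule.

*Small thresholds, $\lambda\le\lambda_0$.* Write $X_t=X_t'+Z_t/\sqrt2$, with independent Gaussian summands and $Z_t$ standard. Condition on all $X'_t$ and all $X_{t1}$. The entries $\hat\sigma_{1j}$, $j\ge2$, are then independent normals with variance $\hat\sigma_{11}/(2n)$, which is at least $1/(4n)$ with probability tending to 1. Whatever its mean, each then exceeds $2\lambda_0$ in modulus with probability at least $p^{-9c_1^2}\ge n/p$.

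With probability tending to 1, at least $n/2$ of them do so. By (iii), the first row of $A$ then has squared length at least $n\lambda_0^2/2\to\infty$, so the loss diverges.

*Large thresholds, $\lambda\ge\lambda_1$.* By (A.5), there is a fixed $j$ with $0<|r_j|\le\lambda_1/2$. With probability tending to 1, condition (ii) sets the entry $(1,1+j)$ to zero, so the loss is at least $|r_j|$.

*Intermediate thresholds.* Let $m$ be the least power of 2 with $t_m\le\lambda/2$. Taking $\lambda_1$ small makes $m$ exceed any prescribed constant. Also $m\le C\lambda_0^{-2/(2\alpha+1)}\le n/3$ for large $n$. Minimality of $m$ gives $\lambda\le(B-1)t_{3m}$.

Let $S=\{1,\dots,m\}$ and $S'=\{2m+1,\dots,3m\}$. On $S\times S'$, we have $\sigma_{ij}\ge-\lambda/2$, and we claim that
$$a_{ij}\ge(\sigma_{ij}-\lambda)_+-5|N_{ij}|. \tag{A.6}$$
If $\hat\sigma_{ij}\ge-\lambda$, then (ii) and (iii) give $a_{ij}\ge(\hat\sigma_{ij}-\lambda)_+$, which implies (A.6). Otherwise, $|N_{ij}|>\lambda/2$. In that case $a_{ij}\ge\hat\sigma_{ij}-\lambda\ge-4|N_{ij}|$ and $(\sigma_{ij}-\lambda)_+\le|N_{ij}|$, so (A.6) holds again.

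Each lag in (A.5) occurs at least $m/2$ times in $S\times S'$. Hence
$$\sum_{S\times S'}(\sigma_{ij}-\lambda)_+\ge m^2t_{3m}/6.$$
All lags in this block exceed $m$, so $|1_S^T\Sigma1_{S'}|/m\le\operatorname{dist}_{G_m}(\Sigma)\le Lm^{-\alpha}$.

Let $\bar N_m$ be the average of $|N_{ij}|$ over the block. We have $E\bar N_m^4\le C/n^2$, and only $O(\log n)$ values of $m$ occur. Thus $\max_m\bar N_m=O_P\{(\log n)^{1/4}/\sqrt n\}=o_P(\lambda_0)$. With probability tending to 1, uniformly over this range,
$$\|A-\Sigma\|\ge\frac{1_S^T(A-\Sigma)1_{S'}}m\ge\frac{mt_{3m}}6-5m\bar N_m-Lm^{-\alpha}\ge c\,m^{1/2-\alpha}.$$
If $\alpha\le1/2$, this is bounded away from zero. If $\alpha>1/2$, the upper bound on $m$ makes it at least $c\lambda_0^{(2\alpha-1)/(2\alpha+1)}$, as required. ∎
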